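# Uniformly Strict Equilibrium Payoffs Need Not Survive Almost-Public Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategies of a strict public equilibrium can fail when monitoring becomes slightly private. We show that, without communication, its payoffs can be lost as well, whatever mixed or private strategies the players use. First, for every discount factor there is an open set of two-player games with a nearly efficient uniformly strict equilibrium in which, absent public randomization, all Nash equilibrium payoffs converge to the static Nash payoff as independent observation errors vanish. Second, in a prisoner's dilemma with full-support signals, permanent defection is the only equilibrium outcome when the players round the signal on interlaced grids, however fine. This result requires the loss from being exploited to be large relative to the other parameters. Third, in a three-player game with two unmonitored players, such rounding removes almost all gains from repetition at every discount factor, provided that the grid is fine enough for that discount factor.

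JEL Classifications: C72, C73, D82

## 1 Introduction

Models of repeated interaction often assume that everyone observes exactly the same signal of past play. One would like their predictions to survive when observations differ slightly, and a natural way to seek robustness is to ask for strict incentives. McLean, Obara and Postlewaite [12] study *uniformly strict* equilibria, in which a deviation costs at least a fixed amount at every public history. For games with communication, they characterize the limit payoff set and prove a folk theorem.

In this paper, we ask whether uniform strictness protects equilibrium *payoffs* when players cannot communicate. Take a uniformly strict perfect public equilibrium (PPE), hold the discount factor fixed, and make monitoring slightly private. The original strategies may cease to be an equilibrium. Must some other equilibrium, perhaps mixed and complicated, have nearly the same payoff? We show that the answer is no, and that all gains from repetition can disappear.

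There are three results. Each bounds the entire set of Nash equilibria, and hence also the set of sequential equilibria.

The main result, Theorem 4, concerns small observation errors. For every discount factor, we find an open set of games with two players, three actions and three signals in which a uniformly strict PPE gives both players almost their highest stage payoff. Suppose that each player independently misreads the signal with a small probability, and that there is no public randomization. As this probability goes to zero, every Nash equilibrium payoff converges to the static Nash payoff. The same holds for correlated and action-dependent errors whose probabilities are polynomially related. The equilibrium payoff correspondence therefore fails to be lower hemicontinuous in the monitoring structure at a uniformly strict equilibrium, throughout an open set of games.

The other two results concern players who round a common signal on interlaced grids. Theorem 10 shows that permanent defection is then the only equilibrium outcome of the prisoner's dilemma, provided that the loss from being exploited is large enough. The required size of the loss does not depend on how fine the grids are. Theorem 11 shows that patience need not help. It gives one three-player game with a profitable profile that is uniformly strict for all $\delta\ge 0.9$, although at each $\delta$ sufficiently fine rounding drives all equilibrium payoffs close to zero.

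The closest earlier work concerns the robustness of behavior. Mailath and Morris [8, 9] show that strict PPE with bounded recall survive almost-public monitoring, and that bounded recall is essentially necessary when private signals are rich. The drift of beliefs that we use in Theorem 4 is the mechanism they identified. Sugaya and Takahashi [16] allow perturbations that are small only ex ante, as our rounding is. They show that a PPE is not robust if it induces a regular $2\times2$ coordination game in continuation play. Showing that a profile fails leaves open whether its payoff can be obtained in another way. We know of no earlier result that excludes this possibility for a uniformly strict PPE under full-support public monitoring.

Other negative results restrict the strategies. Matsushima [10] considers a class of pure strategies, Compte [4] trigger strategies, Cole and Kocherlakota [3] strongly symmetric strategies with finite memory, and Pęski [13] strategies with a finite past in games with payoff shocks. Bhaskar and van Damme [1] find a loss of payoffs near perfect monitoring in a two-period game. Chassang and Takahashi [2] relate the robustness of cooperation to the loss from being exploited, but they perturb information about payoffs. Our rounding structure is a version of Rubinstein's electronic mail game [14], and Lemma 9 is in the spirit of the critical path theorem of Kajii and Morris [7].

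## 2 Preliminaries

### 2.1 Repeated Games and Uniformly Strict Equilibrium

**Stage Game**

Each player $i$ chooses an action from a finite set $A_i$, and $g_i(a)$ is his expected payoff at the action profile $a$. He then observes a signal $s_i$ from a finite set $S_i$. The signal profile has distribution $p(\cdot|a)$. Monitoring is *public* if all players observe the same signal $y\in Y$. In that case we write its distribution as $\pi(\cdot|a)$, and we always assume that $\pi$ has full support.

**Repeated Game**

Player $i$'s history $h_i^t$ consists of his own actions and signals before date $t$. A strategy $\sigma_i$ assigns a mixed action to each such history. His payoff is $(1-\delta)E\sum_{t\ge1}\delta^{t-1}g_i(a^t)$. There is no communication, and there is no public randomization unless we say so.

In a Nash equilibrium, every action used at a history of positive probability is optimal there. This is the only form of sequential rationality that we need.

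The following is the notion of [12], specialized to public signals.

**Definition 1.** Under public monitoring, a profile of pure strategies that depend only on past public signals is an *$\eta$-uniformly strict PPE* if, at every public history, every one-shot deviation lowers the deviator's expected discounted sum of current and future payoffs by at least $\eta$. It is *uniformly strict* if this holds for some $\eta>0$.

### 2.2 Two Perturbations of Public Monitoring

The first perturbation leaves the signal set unchanged.

**Definition 2.** For two players, $p$ is an *$(\varepsilon,k)$-perturbation* of $\pi$ if $S_1=S_2=Y$ and, for all $a$ and all $y\ne y'$,
$$|p(y,y|a)-\pi(y|a)|\le\varepsilon,\qquad \varepsilon^k\le p(y,y'|a)\le\varepsilon .$$

For example, suppose that each player independently misreads $y$ with probability $\varepsilon/2$, all wrong readings being equally likely. This is an $(\varepsilon,2)$-perturbation when $\varepsilon$ is small. After any signal, each player is almost sure that the other has just observed the same one.

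The second perturbation refines the public signal and lets two players round it differently.

**Definition 3.** Let $Y=\{1,\dots,|Y|\}$ and let $K$ be even. Under *$K$-rounding* of $\pi$, nature draws $y$ from $\pi(\cdot|a)$ and an independent *offset* $o$ uniformly from $\{1,\dots,K\}$. The *position* is $x=(y-1)K+o$. Players 1 and 2 observe, respectively,
$$d_1(x)=\lceil x/2\rceil,\qquad d_2(x)=\lfloor x/2\rfloor .$$
Any other player observes $y$.

Player 1 can always recover $y$, and player 2 can do so unless $o\in\{1,K\}$. Thus everyone knows $y$ with probability at least $1-2/K$. Note that exactly one of $d_1,d_2$ changes between two consecutive positions.

## 3 Collapse under Small Observation Errors

**Theorem 4.** *Fix $\delta_0\in(0,1)$, $\zeta>0$ and $k\ge1$. There is an open set $U$ of triples $(g,\pi,\delta)$, with two players and $A_1=A_2=Y=\{-1,0,+1\}$, that contains a triple with $\delta=\delta_0$ and has the following properties.*

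1. *For every $(g,\pi,\delta)\in U$, action $0$ is strictly dominant, $|g_i(0,0)|<\zeta$, and all stage payoffs are below $1+\zeta$. Some uniformly strict PPE gives each player more than $1-\zeta$.*
2. *For every $\xi>0$ there is $\bar\varepsilon>0$ such that the following holds. If $(g,\pi,\delta)\in U$, $0<\varepsilon<\bar\varepsilon$ and $p$ is an $(\varepsilon,k)$-perturbation of $\pi$, then every Nash equilibrium payoff of $(g,p,\delta)$, without public randomization, is within $\xi$ of $g(0,0)$.*

We construct a game in which incentives can be provided only by tracking the parity of the number of signals $-1$. A single misreading reverses this parity. Along a suitable sequence of signals, a player accumulates evidence that such a misreading has occurred, while equilibrium requires him to remain confident that it has not.

The difficulty is that mixed strategies allow some private histories to abandon the parity rule and others to take their place. Lemmas 6–8 show that such replacement cannot rescue the equilibrium.

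### 3.1 The Game

We abbreviate $\pm1$ to $\pm$ and write $j$ for the opponent of $i$. The parameters are chosen in the order $\kappa$, $\nu$, $U$, $\varepsilon$.

Put $L=(k+2)/\ln(6/5)$, and choose $\kappa\in(0,1/100)$ with $(1-\kappa)^{4L}\ge\exp(-1/2)$. Given $\varepsilon$, let $T=\lceil L\ln(1/\varepsilon)\rceil$. Then
$$(6/5)^T\ge\varepsilon^{-(k+2)},\qquad (1-\kappa)^{4T}\ge\tfrac12\varepsilon^{1/2},\qquad T^2\varepsilon^{1/2}\to0\ \text{ as }\varepsilon\to0. \tag{1}$$

Each player can help the other ($+$), do nothing ($0$), or harm him ($-$). Let $e(+)=1$, $e(0)=0$ and $e(-)=-\kappa$. For small $\nu>0$, define
$$\pi^0(0|a)=1-\nu,\qquad \pi^0(\pm|a)=\frac{\nu}{6}\Big(3\pm\big(e(a_1)+e(a_2)\big)\Big),$$
$$g_i^0(a)=a_j-c\,|e(a_i)|-\sqrt\nu\;\mathbf 1\{a_i\notin\{0,a_j\}\},\qquad c=\frac{\delta_0\nu}{6}\Big(\frac{2}{1-\delta_0}-\frac\kappa5\Big).$$
Action $0$ is strictly dominant, $g^0(0,0)=0$, and $g_i^0\le1$.

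The *parity profile* has a state $z\in\{+,-\}$, initially $+$. Both players play $z$. The state changes sign after the signal $-$ and is otherwise unchanged.

Let $\Delta$ be the difference between the unnormalized values of the states $+$ and $-$ at $(g^0,\pi^0,\delta_0)$. The value equations give
$$\Delta=\frac{2-c+c\kappa}{1-\delta_0+\delta_0\nu(4+2\kappa)/6}\ \longrightarrow\ \frac2{1-\delta_0}\quad\text{as }\nu\to0 .$$
A deviation in state $z$ saves at most $c|e(z)|$. It lowers the probability that the next state is $+$ by at least $\nu|e(z)|/6$. The deviator therefore loses at least $|e(z)|(\delta_0\nu\Delta/6-c)$, which is positive for small $\nu$. The payoff of the profile is $1-c-\delta_0\nu\Delta/6$, which tends to $1$.

These are finitely many strict inequalities. Hence part 1 of the theorem holds when $\nu$ is small and $U$ is a small neighborhood of $(g^0,\pi^0,\delta_0)$.

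We next record some properties of the perturbations. In $p(s_i,s_j|a_i,a_j)$, we list player $i$'s coordinates first. Define
$$q=\frac\nu7,\qquad \bar p=p(+,+|+,+)+2\varepsilon,\qquad \phi_i(a_i,a_j)=\frac{p(+,+|a_i,a_j)}{p(+,+|a_i,0)} .$$
At $\pi^0$, the last ratio is $1+e(a_j)/(3+e(a_i))$. For small $U$ and $\varepsilon$, we therefore have $p(y,y|a)\ge q$ and
$$\tfrac65\le\phi_i(a_i,+)\le\tfrac32,\qquad \phi_i(a_i,0)=1,\qquad 1-\kappa\le\phi_i(a_i,-)\le1. \tag{2}$$
Similarly, for each player $j$,
$$p(+,+|+,+)\ge(1-\kappa)\bar p,\qquad 
\Pr(s_j=+|a)\le\begin{cases}\bar p&\text{if }a_j=+,\\ \tfrac56\bar p&\text{if }a_j\ne+.\end{cases} \tag{3}$$

The cost $c$ is so high that a nonzero action is worthwhile only if almost the whole range of continuation payoffs is used. Every equilibrium must therefore imitate the parity profile one period ahead.

**Lemma 5.** *If $\nu$, $U$ and $\varepsilon$ are small enough, then every Nash equilibrium of $(g,p,\delta)$ has the following property. Whenever player $i$ reaches $h_i^t$ and plays $z\ne0$ there with positive probability,*
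$$\Pr(a_j^t=z\mid h_i^t)\ge1-\kappa, \tag{4}$$
$$\Pr(a_j^{t+1}=zy\mid h_i^t,\ a_i^t=z,\ s_i^t=y)\ge1-\kappa\quad\text{for }y\in\{+,-\}. \tag{5}$$

**Proof.** See the Appendix. ∎

### 3.2 Beliefs along a Run

Fix a Nash equilibrium $\sigma$ of a perturbed game. The letter $C$ denotes positive constants that may change from line to line. Neither these constants nor the meaning of "small $\varepsilon$" depends on the point of $U$, the perturbation or the equilibrium, and $C$ does not depend on $\varepsilon$.

A *run* of player $i$ from $r$ to $t$, where $r\le t$, is a history of $i$ of positive probability, up to and including his action at $t$, in which he observes $+$ at dates $r,\dots,t-1$.

Fix such a run and a date $m\in[r,t]$. To each history of $j$, up to and including the action at $m$, assign the *weight*
$$\Pr(h_j^r\mid h_i^r)\ \prod_{n=r}^{m}\sigma_j(a_j^n|h_j^n)\ \prod_{n=r}^{m-1}\frac{p(+,s_j^n\mid a_i^n,a_j^n)}{p(+,+\mid a_i^n,0)} .$$
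By Bayes' rule, the date-$m$ weights are proportional to $i$'s belief at date $m$. At date $r$ they equal his belief. Let $W$ be the total weight at date $t$.

A factor in the last product equals $\phi_i(a_i^n,a_j^n)$ if $s_j^n=+$. The factors for the two other values of $s_j^n$ sum to at most $2\varepsilon/q$.

The next lemma says that a player who ends a run by playing $-$ cannot have accumulated much evidence that his opponent was playing $+$.

**Lemma 6.** *For small $\varepsilon$, every run with $t-r\le T$ and $a_i^t=-$ satisfies $W\le2$. Moreover, consider the histories of $j$ with $a_j^t=-$ in which, at some date in $[r,t-1]$, player $j$ plays $+$ or observes a signal other than $+$. Their total weight is at most $CT^2\varepsilon$.*

**Proof.** Let $H_n$ be the following statement: no run of either player with $t-r\le n$ has action $+$ at $r$ and action $-$ at $t$. The statement $H_0$ is trivial. Assuming $H_n$ with $n\le T$, we prove the lemma for runs with $t-r\le n$ and then deduce $H_{n+1}$.

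Take such a run of $i$ with $a_i^t=-$. For $m\in[r,t]$, let $w_m$ be the total date-$m$ weight of the histories with $a_j^m=+$. Consider their extensions to date $t$ in which $j$ observes only $+$ from date $m$ on. Those of positive weight are runs of $j$, so by $H_n$ they contain no action $-$ at dates $m,\dots,t$. By (2), their total weight is at least $w_m$. All of them have $a_j^t\ne-$, so (4) gives
$$w_m\le\kappa W. \tag{6}$$

Let $\rho=(1+2\varepsilon/q)^T$, so that $\rho-1\le CT\varepsilon$. We divide the histories with $a_j^t=-$ into classes.

First take those with no action $+$ in $[r,t-1]$. Each date with $s_j=+$ contributes a factor of at most $1$. Summing over the possible sets of dates with $s_j\ne+$ bounds their weight by $\rho$. Those for which this set is nonempty have weight at most $\rho-1$.

Next take those whose last action $+$ occurs at $m\in[r,t-1]$. By $H_n$, they contain a signal other than $+$ in $[m,t-1]$. A date with $s_j=+$ contributes at most $3/2$ if it is $m$, and at most $1$ if it is later. The same summation bounds their weight by $\frac32(\rho-1)w_m$.

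By (4) and (6),
$$(1-\kappa)W\le\rho+\tfrac32\,T(\rho-1)\,\kappa W .$$
Since $T^2\varepsilon\to0$, this implies $W\le2$ for small $\varepsilon$, uniformly in $n\le T$. Hence $w_m\le2\kappa$, and the bounds on the classes give the second assertion.

Finally, suppose that $H_{n+1}$ fails. Then some player plays $+$ at a date $r-1$, observes $+$, and continues with a run from $r$ to $t$ that ends in $-$, where $t-r\le n$. For this run, (5) gives $w_r\ge1-\kappa$. This contradicts $w_r\le2\kappa$. ∎

### 3.3 Two Branches after a Nonzero Action

Fix a date $\tau$ and a number $\alpha>0$. From now on, constants and the required smallness of $\varepsilon$ may also depend on $\tau$ and $\alpha$. Suppose that, for some $\mathbf y\in Y^{\tau-1}$ and $z\ne0$,
$$\Pr\big((s_1^1,\dots,s_1^{\tau-1})=\mathbf y,\ a_1^\tau=z\big)\ge\alpha. \tag{7}$$
We will show that this is impossible for small $\varepsilon$.

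Put $r=\tau+1$ and define two signal sequences of length $\tau+n$:
$$\mathbf y_n^+=(\mathbf y,\,z,\,+,\dots,+),\qquad \mathbf y_n^-=(\mathbf y,\,-z,\,+,\dots,+).$$
They differ only at date $\tau$. Starting from state $z$ at that date, the parity rule prescribes $+$ after the first sequence and $-$ after the second.

**Lemma 7.** *Suppose that (7) holds and $\varepsilon$ is small. For each $n\le T$, some player has positive probability of observing $\mathbf y_n^-$ and then playing $-$ at date $r+n$.*

**Proof.** Given any sequence of his own actions, each sequence of a player's first $\tau$ signals has probability at least $q^\tau$. The probability that the two players' signals differ at one of these dates is at most $6\tau\varepsilon$. Thus, at date $r$, a player always assigns probability at least $1-C\varepsilon$ to the opponent having observed the same signals.

Let player 1 observe $\mathbf y$, play $z$, and observe $-z$. By (5), he assigns probability at least $1-\kappa$ to $a_2^r=-$. Together with the preceding paragraph, this proves the case $n=0$.

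Suppose the claim holds for some $n<T$ and player $i$. Consider the corresponding run from $r$ to $t=r+n$. By (1) and (2), the histories of $j$ with signals $\mathbf y_n^-$ have total weight at least
$$(1-C\varepsilon)(1-\kappa)^T\ge\tfrac14\varepsilon^{1/2}.$$
In particular, $W\ge\frac14\varepsilon^{1/2}$.

Now consider the histories of $j$ with $a_j^t=-$ and signals different from $\mathbf y_n^-$. Those described in Lemma 6 have weight at most $CT^2\varepsilon$. The remaining ones differ from $\mathbf y_n^-$ before date $r$ and have all their later factors at most $1$, so their weight is at most $C\varepsilon$. By (1), the total is at most $\kappa W$ for small $\varepsilon$. In view of (4), player $i$ assigns probability at least $1-2\kappa$ to $j$ having observed $\mathbf y_n^-$.

Let $i$ observe one more $+$. By (2), his posterior that $j$ has observed $\mathbf y_{n+1}^-$ is at least
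$$\frac{(1-2\kappa)(1-\kappa)}{3/2+2\varepsilon/q}>\frac12 .$$
By (5), his posterior that $a_j^{t+1}=-$ is at least $1-\kappa$. The two events therefore occur together with positive probability. ∎

**Lemma 8.** *Suppose that (7) holds and $\varepsilon$ is small. Then each player observes $\mathbf y_T^+$ with probability at least $\varepsilon^{1/2}\bar p^{\,T}/C$.*

**Proof.** Let $F_n^i$ be the event that $i$ observes $\mathbf y_n^+$. Define
$$B_n=\Pr(F_n^1,\ a_1^{r+n}=+),\qquad D_n=\Pr(F_n^1\,\triangle\,F_n^2).$$
On $F_n^i\setminus F_n^j$, there is a date at which $i$ observes the required signal and $j$ does not. This has conditional probability at most $2\varepsilon$. At each other date from $r$ on, $i$ observes $+$ with conditional probability at most $\bar p$. Summing over the $\tau+n$ dates and using $\bar p\ge q$ gives
$$D_n\le C(n+1)\,\varepsilon\,\bar p^{\,n}.$$

Condition on the event defining $B_n$. By (3) and (4), player 1 next observes $+$ with probability at least $(1-\kappa)^2\bar p$. Then (5) yields
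$$\Pr(F_{n+1}^1,\ a_2^{r+n+1}=+)\ge(1-\kappa)^3\,\bar p\,B_n .$$
Replace $F_{n+1}^1$ by $F_{n+1}^2$, apply (4) to player 2, and then replace $F_{n+1}^2$ by $F_{n+1}^1$. Each replacement costs at most $D_{n+1}$, so
$$B_{n+1}\ge(1-\kappa)^4\,\bar p\,B_n-2D_{n+1}.$$
The same argument, started from (7), gives $B_0\ge(1-\kappa)^2q\alpha-2D_0\ge1/C$.

Iterating and using (1),
$$\frac{B_T-D_T}{\bar p^{\,T}}\ge(1-\kappa)^{4T}B_0-CT^2\varepsilon\ge\frac{\varepsilon^{1/2}}{C}.$$
Both $\Pr(F_T^1)$ and $\Pr(F_T^2)$ are at least $B_T-D_T$. ∎

**Proof of Theorem 4.** Part 1 was proved in Section 3.1. For part 2, suppose that (7) holds. By Lemma 7, some player $i$ has a run from $r$ to $r+T$ with signals $\mathbf y_T^-$ and final action $-$. By Lemma 6, this run has $W\le2$. We obtain a contradiction by counting only the histories in which $j$ has observed $\mathbf y_T^+$.

Feed the signals $\mathbf y_T^+$ to the strategy $\sigma_j$, and let $E_j$ denote expectation over the resulting actions. Let $N$ be the number of actions $+$ at dates $r,\dots,r+T-1$. By (3),
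$$\Pr(F_T^j)\le\bar p^{\,T}\,E_j\big[(5/6)^{T-N}\big].$$
Lemma 8 therefore gives
$$E_j\big[(6/5)^N\big]\ge(6/5)^T\varepsilon^{1/2}/C .$$

Whatever the actions, the event that both players observe $\mathbf y$, after which $i$ observes $-z$ and $j$ observes $z$, has likelihood at least $q^{\tau-1}\varepsilon^k$. The denominator in Bayes' rule for $\Pr(h_j^r|h_i^r)$ is at most $1$. Using (2) and then (1),
$$W\ \ge\ q^{\tau-1}\varepsilon^k(1-\kappa)^T\,E_j\big[(6/5)^N\big]\ \ge\ \frac{\varepsilon^{k+1}(6/5)^T}{C}\ \ge\ \frac1{C\varepsilon}.$$
This exceeds $2$ for small $\varepsilon$.

Hence (7) fails for small $\varepsilon$, and the same argument applies to player 2. There are finitely many pairs $(\mathbf y,z)$ for each $\tau$. So, for every $\tau$,
$$\Pr\big(a^\tau\ne(0,0)\big)\to0\quad\text{as }\varepsilon\to0,$$
uniformly over $U$, the perturbations and the equilibria. On $U$, stage payoffs are bounded and $\delta$ is bounded away from $1$. Part 2 follows. ∎

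## 4 Collapse under Rounding

Theorem 4 uses a game in which incentives require unbounded memory. Rounding can destroy cooperation even when the public equilibrium is simple and its incentive constraints have a large margin. The results of this section also allow public randomization.

### 4.1 A Contagion Lemma

Suppose that a player takes a certain action only when he is confident that the other takes it too. If their information is changed for one player at a time, the probability of that action cannot fall by much. The bound does not depend on the number of changes.

**Lemma 9.** *Let $(u_1,u_2)$ have an arbitrary joint distribution $Q$. For $n=0,\dots,M$, let $c_i^n$ be a $\{0,1\}$-valued function of $u_i$. Let $\lambda\le1/4$ and $\beta\ge0$. Assume the following.*

1. *For each $n<M$, at least one of the identities $c_1^{n+1}\equiv c_1^n$ and $c_2^{n+1}\equiv c_2^n$ holds.*
2. *For each $i$, there is a set of values of $u_i$ of probability at most $\beta$ outside which $Q(c_j^n=0\mid u_i)\le\lambda$ whenever $c_i^n(u_i)=1$ and either $n=M$ or $c_i^{n+1}(u_i)=0$.*

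*Then*
$$\sum_i Q(c_i^0=1,\ c_i^M=0)\le4\lambda\sum_iQ(c_i^M=1)+16\beta .$$

**Proof.** Let $Z_i$ be the event that $c_i^M=0$ and $c_i^n=1$ for some $n$. On $Z_i$, let $n_i$ be the last such $n$.

Take a nonexceptional $u_i\in Z_i$. With conditional probability at least $1-\lambda$, we have $c_j^{n_i}=1$. Since $c_i$ changes between $n_i$ and $n_i+1$, the function $c_j$ does not, so in that event $c_j^{n_i+1}=1$. Then either $c_j^M=1$, or $Z_j$ occurs and $n_j>n_i$. Consequently,
$$(1-\lambda)Q(Z_i)-\beta\le Q(c_i^M=0,\ c_j^M=1)+Q(Z_1\cap Z_2,\ n_j>n_i).$$

The first term on the right is at most $\lambda Q(c_j^M=1)+\beta$. When we sum over $i$, the second terms add up to at most $Q(Z_1\cap Z_2)\le\frac12\sum_iQ(Z_i)$. Hence
$$\Big(\frac12-\lambda\Big)\sum_iQ(Z_i)\le\lambda\sum_iQ(c_i^M=1)+4\beta,$$
which proves the lemma. ∎

### 4.2 The Prisoner's Dilemma

Consider the following game, where $b,\ell>0$.

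| | $C$ | $D$ |
|---|---|---|
| $C$ | $1,\ 1$ | $-\ell,\ 1+b$ |
| $D$ | $1+b,\ -\ell$ | $0,\ 0$ |

Under public monitoring, a large $\ell$ does no harm to grim trigger. For example, let $b=1$ and $\delta=0.9$. Let a bad signal have probability $0.01$ under $(C,C)$ and $0.5$ otherwise. For every $\ell\ge3$, grim trigger is a $3$-uniformly strict PPE with payoff above $0.91$.

**Theorem 10.** *Fix $b>0$ and $\bar\delta,q\in(0,1)$. There is $\bar\ell$ with the following property. Let $\ell\ge\bar\ell$ and $\delta\le\bar\delta$, and let $\pi(y|a)\ge q$ for all $y$ and $a$. Then, for every even $K$, both players always defect in every Nash equilibrium under $K$-rounding of $\pi$. This holds with or without public randomization.*

**Proof.** Choose an integer $H\ge1$ with $\bar\delta^{H+1}\le b(1-\bar\delta)/3$. Put
$$R=q^{-H},\qquad \bar\ell=\frac{24(1+b)^2HR^4}{b(1-\bar\delta)^2},\qquad \lambda_0=\frac{1+b}{(1-\bar\delta)\ell}.$$

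Fix an equilibrium. We represent mixing by independent private seeds drawn at the start. Each action is then a function of the player's seed, his past signals and the public randomizations. Let $m_t$ be the expected number of players who cooperate at date $t$, and let $m^*=\sup_tm_t$.

A player can secure $0$ by defecting forever. If he cooperates while assigning probability $\theta$ to $D$, his unnormalized continuation payoff is at most $-\ell\theta+(1+b)/(1-\delta)$. Thus a cooperating player assigns probability at most $\lambda_0$ to $D$.

*Step 1: a change of measure.* Fix $t$ and $1\le h\le H$. Let $\omega$ collect the seeds, the public randomizations through date $t+h$, and the positions before date $t$. Let $\mathbf x$ be the vector of positions at dates $t,\dots,t+h-1$. Write $c_i(\omega,\mathbf x)$ for the indicator that $i$'s equilibrium strategy cooperates at $t+h$.

Let $Q$ give $\omega$ its equilibrium distribution and make $\mathbf x$ uniform and independent of $\omega$. Given $\omega$, the actual distribution of $\mathbf x$ has density $\prod_n|Y|\,\pi(y^n|a^n)$ with respect to $Q$. This is true both in equilibrium and when one player defects from $t$ on. The density lies in $[1/R,R]$, and any two of its values have ratio at most $R$. Therefore, under $Q$, a cooperating player assigns probability at most $R\lambda_0$ to $D$. Also,
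$$\sum_iQ(c_i=1)\le Rm^* .$$

*Step 2: resampling the positions.* Fix one of the $h$ dates. Let $u_i$ be all of $i$'s information at $t+h$ except his signal at that date, where his information consists of his seed, the public randomizations and his signals. Let $c_i^x(u_i)$ be his cooperation indicator when the position at that date is $x$.

Under $Q$, this position is independent of $(u_1,u_2)$. Given the signal $d_i(x)$, it equals $x$ with probability at least $1/2$. Hence $c_i^x(u_i)=1$ implies
$$Q(c_j^x=0\mid u_i)\le\lambda:=2R\lambda_0\le\tfrac14 .$$
Apply Lemma 9, with $\beta=0$, along the consecutive positions from $x'$ to $x$. This gives
$$\sum_iQ(c_i^{x'}=1,\ c_i^x=0)\le4\lambda\sum_iQ(c_i^x=1).$$

Now let $\mathbf x'$ and $\mathbf x$ be independent uniform vectors, and change the first into the second one coordinate at a time. If $c_i$ falls from $1$ to $0$, it does so at one of these $h$ steps. Averaging the last inequality and summing over the steps,
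$$\sum_iQ\big(c_i(\omega,\mathbf x')=1,\ c_i(\omega,\mathbf x)=0\big)\le4\lambda HRm^* . \tag{8}$$

*Step 3: a deviation.* Given $\omega$, draw $\mathbf x'$ from its equilibrium distribution. Independently, draw $\mathbf x$ from its distribution when $j$ defects from $t$ on. The joint density is at most $R^2$. So this deviation lowers the probability that $i$ cooperates at $t+h$ by at most $R^2$ times the $i$th term of (8). The two reductions add up to at most $\chi m^*$, where
$$\chi=8\lambda_0HR^4\le\frac{b(1-\bar\delta)}{3(1+b)} .$$
For $h=0$ there is no reduction.

Since $\ell\ge b$, the sum of the equilibrium stage payoffs at any date $n$ is at most $m_n$ in expectation. A defector never receives a negative payoff. Adding the two players' constraints against defecting from $t$ on gives
$$(1+b)\sum_{h=0}^H\delta^h(m_{t+h}-\chi m^*)\le\sum_{h=0}^\infty\delta^hm_{t+h}.$$
Therefore
$$b\,m_t\le\frac{(1+b)\chi+\delta^{H+1}}{1-\delta}\,m^*\le\frac23\,b\,m^* .$$
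Taking the supremum over $t$ shows that $m^*=0$. ∎

### 4.3 Collapse at Every Discount Factor

In Theorem 10, the required loss depends on the bound on the discount factor. We now give one game for all discount factors.

Player 0 works or shirks, and each of players 1 and 2 invests or stays out. Player 0 receives $1/2$ for each player who invests, and he pays $1/2$ if he works. Staying out yields $0$. Investing yields $1$ if the other investor invests and player 0 works, and $-999$ otherwise. The signal is bad ($y=1$) or good ($y=2$). It is good with probability $0.9$ if player 0 works and $0.1$ if he shirks, regardless of the other actions. The unique static equilibrium has shirking, no investment and zero payoffs.

**Theorem 11.** *In this game, the following statements hold.*

1. *One strategy profile is a $\frac1{20}$-uniformly strict PPE for all $\delta\in[0.9,1)$, with payoffs at least $(\frac5{12},\frac56,\frac56)$.*
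2. *For every $\delta\in(0,1)$ and every even $K$, each player's payoff in every Nash equilibrium under $K$-rounding is at most*
$$\frac{40}{K(1-\delta)} .$$
*This holds with or without public randomization.*

The change of measure in Theorem 10 loses a factor that is exponential in the horizon. We avoid that loss by choosing the order in which past signals are changed.

**Lemma 12.** *Let $P$ be a distribution on $\{1,2\}^h$ under which the conditional probability of each signal, given the preceding ones, lies in $[0.1,0.9]$. Call a change of one coordinate, from $\mathbf y$ to $\mathbf y'$, admissible if $P(\mathbf y')\ge P(\mathbf y)/9$. Then any sequence can be turned into any other by admissible changes.*

**Proof.** We show by downward induction on $n$ that the claim holds for sequences that agree in their first $n$ coordinates. It is trivial for $n=h$.

Suppose it holds for $n$. Take a prefix $v$ of length $n-1$ and two signals $y\ne y'$. Some continuation $w$ is at least as likely after $(v,y')$ as after $(v,y)$, because both conditional distributions sum to one. The change from $(v,y,w)$ to $(v,y',w)$ is then admissible. By the induction hypothesis, we can reach $(v,y,w)$ from any sequence beginning with $(v,y)$. Likewise, we can reach any sequence beginning with $(v,y')$ from $(v,y',w)$. ∎

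**Proof of Theorem 11.** For part 1, let player 0 work and both investors invest in normal periods. A bad signal in a normal period is followed by two periods of the static equilibrium, after which normal play resumes.

With $d=\delta+\delta^2$, the payoffs are $(\frac12,1,1)/(1+0.1d)$. Shirking in a normal period loses
$$\frac{0.4d}{1+0.1d}-\frac12,$$
which exceeds $1/20$ when $\delta\ge0.9$. Every other one-shot deviation loses at least $1/2$.

For part 2, fix an equilibrium and represent mixing by private seeds. An investor's action affects no signal, so he plays a static best response. He invests only if he assigns probability at least $0.999$ to the event that the other invests and player 0 works.

*Step 1: notation.* Fix a date $t$, put $h=t-1$, and condition on any public randomizations through $t$. Let $P$ be the distribution of the past signals $\mathbf y\in\{1,2\}^h$. It satisfies the hypothesis of Lemma 12.

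Player 0 observes only $y$. Hence the offsets $o_1,\dots,o_h$ and the investors' seeds are independent of $\mathbf y$, whatever his strategy. Let $Q$ be their distribution, and let $u_i$ consist of $i$'s seed and $d_i(o_1),\dots,d_i(o_h)$. Since $K$ is even,
$$d_i\big((y-1)K+o\big)=(y-1)K/2+d_i(o).$$
Thus $i$'s decision at $t$ is a function of $\mathbf y$ and $u_i$. Let $m(\mathbf y)$ be the expected number of investors who invest at $t$, given $\mathbf y$.

Call $u_2$ exceptional if some offset is $1$ or $K$. This event is determined by $u_2$ and has probability at most $\beta=2h/K$. No $u_1$ is exceptional.

*Step 2: a path between two histories.* Join two arbitrary signal sequences by admissible changes. We divide each change into small steps.

Consider a change from $\mathbf y$ to $\mathbf y'$ that raises coordinate $n$ from $1$ to $2$. For $\theta=1,\dots,2K$, set the position at date $n$ equal to
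$$x(\theta)=\min\{\max\{\theta,o_n\},\,K+o_n\},$$
and leave the other positions unchanged. Then $x(1)=o_n$ and $x(2K)=K+o_n$. Since $d_i$ is nondecreasing,
$$d_i(x(\theta))=\min\{\max\{d_i(\theta),d_i(o_n)\},\,K/2+d_i(o_n)\}.$$
So $i$'s investment indicator $c_i^\theta$ is a function of $u_i$. At most one of the two functions changes between $\theta$ and $\theta+1$.

Suppose that $c_i^\theta(u_i)=1$ and $c_i^{\theta+1}(u_i)=0$ for a nonexceptional $u_i$. Then $i$'s signal changes at this step. This forces $x(\theta)=\theta$ and $x(\theta+1)=\theta+1$ for every offset compatible with $u_i$.

Consider $i$'s actual belief when he has the signals of step $\theta$. At every date other than $n$, he knows $y$, and his belief about the offsets and the other investor's seed is given by $Q(\cdot|u_i)$. At date $n$, the position can only be $\theta$ or $\theta-1$. If both are possible, they are equally likely unless $\theta=K+1$, in which case their odds are $P(\mathbf y'):P(\mathbf y)$. By admissibility, he assigns probability at least $1/10$ to position $\theta$. Since he invests,
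$$Q(c_j^\theta=0\mid u_i)\le10\times0.001=0.01 .$$

For a change from $2$ to $1$, let $\theta$ run downward. The possible positions are then $\theta$ and $\theta+1$, and the same argument applies with the special case $\theta=K$. At the end of the whole path, the belief of a nonexceptional $u_i$ is exactly $Q(\cdot|u_i)$, so the same bound holds there whenever he invests.

Lemma 9 now applies to the whole path with $\lambda=0.01$. For any two sequences $\mathbf y$ and $\mathbf y'$, it gives
$$m(\mathbf y)-m(\mathbf y')\le0.04\,m(\mathbf y')+32h/K .$$
Hence
$$m(\mathbf y')\ge0.96\,m(\mathbf y)-32h/K . \tag{9}$$

*Step 3: a deviation.* Let $m_t$ be the equilibrium expected number of investors who invest at $t$. Player 0 works at $t$ with probability at least $0.999\,m_t/2$, so his expected stage payoff is at most $0.26\,m_t$. If he always shirks, (9) shows that it is at least $0.48\,m_t-16(t-1)/K$.

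Write $\bar m=(1-\delta)\sum_t\delta^{t-1}m_t$. Equilibrium requires
$$0.22\,\bar m\le\frac{16\,\delta}{K(1-\delta)} .$$
Every player's stage payoff is at most half the number of investors who invest. His equilibrium payoff is therefore at most $\bar m/2\le40/(K(1-\delta))$. ∎

## 5 Discussion

**Order of Limits**

In each theorem, the discount factor is fixed before the perturbation is made small. There is therefore no conflict with Sugaya's folk theorem [15], which fixes the private monitoring structure and lets $\delta\to1$.

Hörner and Olszewski [6] extend the public-monitoring folk theorem of Fudenberg, Levine and Maskin [5] to almost-public monitoring when players are sufficiently patient. Theorem 4 shows that there is no general counterpart at a given discount factor. Theorem 11 covers all discount factors, but its perturbation is small only ex ante. Its game also fails the rank conditions of [5], because the investors are unmonitored.

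**Communication**

Nothing here contradicts [12], where players exchange public messages. McLean, Obara and Postlewaite [11] give conditions under which such messages make uniformly strict public equilibria robust to private monitoring. Our results show that strictness alone cannot replace communication, even if one asks only to preserve payoffs and allows the strategies to change completely.

**Scope of the Results**

The open set in Theorem 4 is small, as is the margin of strictness there. The theorem gives convergence to the static payoff and does not assert uniqueness at a positive error rate. Its proof does not cover public randomization. The threshold $\bar\ell$ in Theorem 10 is very large, and we make no claim that it is sharp. Finally, all three results concern exact equilibria. At a fixed discount factor, the public strategies remain approximate Nash equilibria in nearby games.

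## Appendix

**Proof of Lemma 5**

Let $\gamma$ bound both $\varepsilon$ and the distance from $(g,\pi,\delta)$ to $(g^0,\pi^0,\delta_0)$. We write $O(\gamma)$ for a term bounded by $\gamma$ times a constant that depends only on $\delta_0$, $\kappa$ and $\nu$.

Suppose that $i$ plays $z\ne0$ at $h_i^t$. Consider the deviation that plays $0$ instead and then continues as though $z$ had been played. It changes only the current payoff and the distribution of the current signals.

Let $\hat h=(h_j^t,a_j^t)$. Let $u(\hat h,y)$ be the expectation of $\sum_{n\ge1}\delta_0^{n-1}g_i^0(a^{t+n})$ under $\sigma$ and $p$, following $(h_i^t,z,y)$ for player $i$ and $(\hat h,y)$ for player $j$. Replacing $(g,\delta)$ by $(g^0,\delta_0)$ changes any discounted sum by $O(\gamma)$. Moreover,
$$\pi^0(y|z,a_j)-\pi^0(y|0,a_j)=\frac\nu6\,yz\,|e(z)| .$$
Since the deviation is not profitable,
$$c|e(z)|+\sqrt\nu\,\Pr(a_j^t\ne z\mid h_i^t)\le\frac{\delta_0\nu}6|e(z)|\;E\big[u(\hat h,z)-u(\hat h,-z)\mid h_i^t\big]+O(\gamma). \tag{10}$$

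For $y\in\{+,-\}$, let $f(y)$ be the probability that $a_j^{t+1}\ne zy$ when $\hat h$ is drawn from $i$'s belief at $h_i^t$ and $j$ is given the signal $y$. Since $a_j-c-\sqrt\nu\le g_i^0(a)\le a_j$,
$$E[u(\hat h,z)\mid h_i^t]\le\frac1{1-\delta_0}-f(z),\qquad E[u(\hat h,-z)\mid h_i^t]\ge-\frac{1+c+\sqrt\nu}{1-\delta_0}+f(-z).$$

Substitute these bounds and the definition of $c$ into (10), and divide by $\delta_0\nu|e(z)|/6$. The coefficient of $\Pr(a_j^t\ne z\mid h_i^t)$ is then at least $1$, so
$$\Pr(a_j^t\ne z\mid h_i^t)+f(+)+f(-)\le\frac\kappa5+\frac{c+\sqrt\nu}{1-\delta_0}+O(\gamma).$$
Choose $\nu$, and then $\gamma$, so that the right side is at most $\kappa/4$. This proves (4).

For $y\in\{+,-\}$, the probability $\pi^0(y|z,a_j)$ is at least $\nu/6$ and varies with $a_j$ by a factor of at most $2+\kappa<3$. Given $s_i^t=y$, the probability that $s_j^t\ne y$ is $O(\gamma)$. Bayes' rule gives
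$$\Pr(a_j^{t+1}\ne zy\mid h_i^t,\ a_i^t=z,\ s_i^t=y)\le3f(y)+O(\gamma)\le\kappa$$
for small $\gamma$. This proves (5). ∎
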